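# Searching for Separating Sets in Bayesian Networks with Strong Edges: The Exponent of Exhaustive Search Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brenner and Sontag proved that their SparsityBoost score learns a binary Bayesian network of in-degree $d$ from polynomially many samples, provided that every edge keeps a minimum strength $\epsilon$ under conditioning on any $d$ variables. Their score examines roughly $n^d$ candidate separating sets for each pair of variables. We show that in the worst case no method can remove a constant fraction of this exponent. Under the randomized Strong Exponential Time Hypothesis, recovering the skeleton under their assumptions takes time $n^{(1-o(1))d}$, even if only one edge is in doubt and samples are available on demand. For fixed $d$, and with $\epsilon$ independent of $n$, we prove unconditionally that statistical query algorithms need $n^{d-O(\log d)}$ queries, and we give a reduction from sparse parity with noise. Finally, we show that even for strongly faithful networks the problem is as hard as learning juntas.

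# 1. Introduction

A Bayesian network describes the joint distribution of many variables by recording, for each variable, the few others on which it depends directly. Formally, it is a pair $(G,P)$, where $G$ is a directed acyclic graph (DAG) on a set $V$ of $n$ random variables and
$$P(x)=\prod_{X\in V}P\big(x_X\mid x_{\mathrm{Pa}_G(X)}\big).$$
When this factorization holds, $G$ is an **I-map** for $P$. It is a **perfect map** if, in addition, every conditional independence of $P$ is a d-separation in $G$. We write $\mathrm{Skel}(G)$ for the underlying undirected graph and $\mathcal G^d$ for the DAGs of in-degree at most $d$.

The problem we study is visible in a small example. Suppose that $A$ and $B$ are correlated. They may be joined by an edge. They may instead have common causes $C_1,\dots,C_k$ that account for the correlation, so that $A\perp\!\!\!\perp B\mid S$ for $S=\{C_1,\dots,C_k\}$. Once such a **separating set** is proposed, one statistical test checks it. The difficulty is to find it among about $n^d$ candidates.

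Such searches are known to be hard when edges are invisible: a noisy parity of $d$ inputs is independent of each single input. Finite-sample theorems exclude these examples by assuming that edges are strong. One might hope that the same assumption lets the data guide the search. Our question is the following.

> *If every edge remains strong under conditioning on any $d$ variables, can the skeleton be recovered from samples substantially faster than by trying all separating sets?*

## 1.1 The search inside the sparsity boost

Constraint-based methods such as the PC algorithm [19] carry out this search explicitly. Brenner and Sontag [3, 4] place it inside a score. To the BIC score of $G$ they add
$$\sum_{(A,B)\notin G}\ \max_{|S|\le d}\ \min_{s}\ -\ln\beta_N\big(\hat\tau(A,B\mid S=s)\big),$$
where $\hat\tau$ is the empirical mutual information and $\beta_N$ is the Type II error probability of an independence test.

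Let $\epsilon$ be the minimum edge strength, and let $1/m$ bound from below the probabilities of the conditioning events. They prove that, for fixed $d$, a sample of size polynomial in $n$, $m$, $1/\epsilon$ and $1/\zeta$ suffices for the following guarantee. With high probability, the maximizer over $\mathcal G^d$ has no false edge and lies within KL-divergence $\zeta$ of $P$.

They also report that optimization becomes easier as data accumulate, and they propose pruning the candidate parent sets as a direction for research [4, §4.2]. We determine how far the total running time can be reduced while their guarantee is kept.

## 1.2 Description of main results

Exhaustive testing recovers the skeleton in time $n^{d+2}\,\mathrm{poly}(m/\epsilon)\log n$. Theorems 1–3 give the following lower bounds.

| Networks | Algorithms | Lower bound |
|---|---|---|
| Strong edges, $d$ slowly growing, $m/\epsilon=n^{o(1)}$ | all | $n^{(1-o(1))d}$ under SETH |
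| Strong edges, $d$ and $m$ fixed | all | $(n/\epsilon)^{\Omega(d)}$ under ETH |
| Strong edges, $d,\epsilon,m$ fixed | statistical query | $n^{d-O(\log d)}$, unconditionally |
| Strong edges, $d,\epsilon,m$ fixed | all | as hard as noisy parities of size $d-O(\log d)$ |
| Strongly faithful, $d=2k+3$, $\epsilon,m$ fixed | statistical query | $n^{k}$, unconditionally |
| Strongly faithful, $d=2k+3$, $\epsilon,m$ fixed | all | as hard as $k$-juntas |

The usual parity example cannot give these bounds. It stays hard when a topological order is known, whereas strong edges and a known order together allow nearly quadratic time (Proposition 1).

We therefore hide the *causes* of $A$ and $B$ among their *effects*. The main construction has many variables that are generated as effects of $A$ and $B$. Any $k$ of them that solve a given combinatorial problem can equally be read as independent causes that separate $A$ from $B$. We can sample from the distribution without knowing whether a solution exists.

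**Relation to results in the literature.** Earlier lower bounds either concern distributions without an edge strength assumption [1, 6, 7, 13], or count the yes/no answers of an independence oracle [8, 14]. We know of no earlier $n^{\Omega(d)}$ bound for algorithms that read samples from a network with strong edges. Section 3.1 gives a fuller comparison.

# 2. Time Complexity of Recovering the Skeleton

## 2.1 Notation and Preliminaries

All variables take the values $\pm1$, and $n\ge d$. We write $\mathbb U$ for expectation under the uniform distribution.

### Edge strength

Let $X,Y$ be distinct variables outside a set $S$. We write $\tau(X,Y\mid s)$ for their mutual information, in nats, conditional on the event $S=s$.

**Definition 1.** A pair $(G,P)$ is **$(d,\epsilon,m)$-admissible** if $G\in\mathcal G^d$ is an I-map for $P$ and the following hold for every $S$ with $|S|\le d$:

1. $P(S=s)\ge 1/m$ for every $s$.
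2. $\max_s\tau(X,Y\mid s)\ge\epsilon$ for every edge $XY$ with endpoints outside $S$.

It is **strongly faithful** if condition 2 holds for all $X,Y\notin S$ that are not d-separated by $S$. We let $\mathcal N(n,d,\epsilon,m)$ be the class of admissible pairs on $n$ variables in which $G$ is a perfect map.

Members of $\mathcal N$ satisfy all the hypotheses of [3, 4]. Condition 2 is a quantitative form of adjacency faithfulness [18], and strong faithfulness is a discrete form of the notion in [21].

For fixed $S$ and $s$, and a random variable $W$, set
$$[W]:=2^{|S|}\,\mathbb E\big[W\,\mathbf 1\{S=s\}\big]=\mathbb E\Big[W\prod_{X'\in S}(1+s_{X'}X')\Big],\qquad \Delta:=[XY][1]-[X][Y].$$
The average of $[W]$ over all $s$ is $\mathbb EW$. The $\ell_1$-distance between the law of two signs and the product of its marginals is the absolute value of their covariance. Thus, by Pinsker's inequality,
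$$\mathrm{Cov}(X,Y\mid s)=\frac{\Delta}{[1]^2},\qquad \tau(X,Y\mid s)\ge\tfrac12\,\mathrm{Cov}(X,Y\mid s)^2.\tag{1}$$

### Learners

A **learner** is a randomized algorithm that receives $n,d,\epsilon,m$ and may draw independent samples from $P$ at unit cost. For every $(G,P)\in\mathcal N(n,d,\epsilon,m)$ it must output $\mathrm{Skel}(G)$ with probability at least $2/3$. Only its running time limits the number of samples.

A **statistical query (SQ) learner** [12] with tolerance $\xi$ sees no samples. It adaptively submits functions $g:\{\pm1\}^n\to[-1,1]$ and receives arbitrary numbers within $\xi$ of $\mathbb E_Pg$.

The next lemma spares us from verifying that our graphs are perfect maps. It is proved in Section 2.7, together with Lemma 2 and Proposition 1.

**Lemma 1.** *Let $(G,P)$ be $(d,2\epsilon,m/2)$-admissible, with $P>0$. A learner for $\mathcal N(n,d,\epsilon,m)$, run on $P$, outputs $\mathrm{Skel}(G)$ with probability at least $2/3$. So does an SQ learner with tolerance $\xi$ whose answers are accurate to $\xi/2$. If $(G,P)$ is strongly faithful, the learner need only be correct on strongly faithful networks.*

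### Error tolerance

Let $p_{G',P}$ minimize the KL-divergence $H(P\|\cdot)$ among the distributions for which $G'$ is an I-map. For small $\zeta$, the guarantee of Section 1.1 determines the skeleton.

**Lemma 2.** *Let $(G,P)$ be $(d,\epsilon,m)$-admissible. If $G'\in\mathcal G^d$ has no false edge and $H(P\|p_{G',P})<\epsilon/m$, then $\mathrm{Skel}(G')=\mathrm{Skel}(G)$.*

For comparison we record two upper bounds, of which the first is standard.

**Proposition 1.**

*(a) There is a learner with running time $n^{d+2}\,\mathrm{poly}(m/\epsilon)\log n$. There is an SQ learner that makes $(2n)^{d+2}$ queries of tolerance $\mathrm{poly}(\epsilon/m)$.*

*(b) Given a topological order of $G$, time $(m/\epsilon)^{O(d)}\,n^2\log n$ suffices.*

### Hard problems

We use the randomized forms of two hypotheses [10, 11].

- **SETH** states that for every $\alpha>0$ there is a $K$ such that $K$-SAT on $\nu$ variables has no bounded-error algorithm with time $O(2^{(1-\alpha)\nu})$.
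- **ETH** states that, for some $\delta_0>0$, 3-SAT has no such algorithm with time $O(2^{\delta_0\nu})$.

By the sparsification lemma and a linear-size reduction [11, 17], ETH implies the following. For some $\delta_1>0$, 1-in-3-SAT with at most $\nu$ variables and at most $\nu$ clauses has no bounded-error algorithm with time $O(2^{\delta_1\nu})$.

We also use two problems about examples $(x,y)$, where $x$ is a uniform string of signs.

- **Noisy parity of size $k$:** decide whether $y$ is an independent uniform sign, or $\mathbb E[y\mid x]=\frac12\prod_{j\in J}x_j$ for some $J$ of size $k$.
- **$k$-junta:** given that $y=f(x)$, where $f$ depends on at most $k$ coordinates, find those coordinates.

Both are widely believed to require time $n^{\Omega(k)}$; see [16, 20] for algorithms.

## 2.2 Statement of the Lower Bounds

**Theorem 1.**

*(a) Assume SETH. For no constants $\alpha\in(0,1)$ and $c$ is there a learner, for all $n,d,\epsilon,m$, with running time*
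$$\exp\!\big((d+\ln(m/\epsilon))^{c}\big)\cdot n^{(1-\alpha)d+c}.$$

*(b) Assume ETH. There is an $\alpha>0$ such that, for every sufficiently large fixed $d$ and $m=2^{d+2}$, no learner runs in time $O((n/\epsilon)^{\alpha d})$.*

**Theorem 2.** *Let $d\ge18$, $k=d-\lceil2\log_2d\rceil-6$ and $m=2^{d+2}$. There is an $\epsilon=2^{-O(d^2)}$ such that the following hold for $\mathcal N(n,d,\epsilon,m)$ whenever $n\ge3d$.*

*(a) Every SQ learner with tolerance $\xi$ makes at least $\frac13\xi^2\big(\frac{n}{3d}\big)^k$ queries.*

*(b) A learner with running time $T$ solves noisy parity of size $k$ on $n-d$ bits in time $O_d(nT)$.*

Both theorems hold even if the learner is told the adjacency of every pair of variables but one.

**Theorem 3.** *Let $k\ge1$, $d=2k+3$ and $m=2^{d+2}$. There is an $\epsilon=\epsilon(k)>0$ with the following property. Let $n=2n'+2$ with $n'\ge k+2$, and consider learners that need only succeed on the strongly faithful members of $\mathcal N(n,d,\epsilon,m)$.*

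*(a) A learner with running time $T$ solves the $k$-junta problem on $n'$ bits in time $O_k(nT)$.*

*(b) Every SQ learner with tolerance $\xi$ makes at least $\frac1{12}\xi^2\binom{n'}k$ queries.*

**Corollary 1.** *The bounds of Theorem 1 apply to both of the following:*

*(i) any algorithm that meets the guarantee of Section 1.1 with $\zeta=\epsilon/(2m)$ and probability $2/3$;*

*(ii) any pruning algorithm that, with probability $9/10$, lists sets of size at most $d$ that include a separating set for every nonadjacent pair.*

*Proof.* Part (i) follows from Lemma 2. For (ii), test every listed set against every pair, as in the proof of Proposition 1(a). This yields a learner and multiplies the time by at most $n^2\,\mathrm{poly}(m/\epsilon)\log n$. That factor is absorbed by increasing $c$ in Theorem 1(a), and by halving $\alpha$ in Theorem 1(b). ∎

In particular, (ii) covers any list of candidate parent sets that retains the true ones.

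## 2.3 A Network with One Doubtful Edge

The input to the construction is a family of $k\ge3$ nonempty lists of vectors in $[-1,1]^D$. A **transversal** $J=(v_1,\dots,v_k)$ takes one entry from each list. Its value is
$$\Gamma(J):=\sum_{t=1}^D\prod_{i=1}^kv_i(t).$$
We build a distribution $Q$ in which $J$ separates two variables $A$ and $B$ exactly when $\Gamma(J)=0$.

**Variables.** Let $r$ be the least even integer with $2^{r-2}\ge2D(k+1)^2$, so that
$$8\le r<\log_2\!\big(D(k+1)^2\big)+5.\tag{2}$$
Fix any $d\ge k+r+1$. The **hubs** are $A,B,Z_1,\dots,Z_r$. Each entry of the $i$th list gives one further variable, called a **feature of type $i$**. We identify a transversal with its $k$ features.

**Labels.** Call $z\in\{\pm1\}^r$ *even* if $z_1\cdots z_r=1$, and *odd* otherwise. The even strings form $2^{r-2}$ pairs $\{z,-z\}$, each of uniform probability $p:=2^{1-r}$. We assign the following labels to distinct pairs, which is possible by the choice of $r$:

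- $(i)$, for $1\le i\le k$;
- $(i,j)$, for $1\le i,j\le k$ with $i\ne j$;
- $(t,h,l)$, for $1\le t\le D$ and $0\le h,l\le k$.

**Two identities.** For $1\le i\le k$, let $e_i$ be the Helmert contrast on $\{0,\dots,k\}$. Thus $e_i(l)$ is $1$ for $l<i$, is $-i$ for $l=i$, and is $0$ for $l>i$. For nonempty $I\subseteq\{1,\dots,k\}$,
$$\prod_{i\in I}e_i=e_{\min I},\qquad \sum_le_i(l)=0,\qquad e_i(0)=1.\tag{3}$$
We also use the finite difference identity
$$\sum_{h=0}^k(-1)^{k-h}\binom kh h^{j}=\begin{cases}0,&0\le j<k,\\k!,&j=k.\end{cases}\tag{4}$$

**The distribution.** For a feature $X$ of type $i$ with vector $v$, define
$$\phi_X(a,b,z)=\begin{cases}z_1+a+b&\text{if $z$ has label }(i),\\ z_1a&\text{if $z$ has a label }(i,j),\\ p\,z_1b&\text{if $z$ has a label }(j,i),\\ v(t)\,h\,e_i(l)&\text{if $z$ has label }(t,h,l),\\0&\text{otherwise.}\end{cases}$$
Then $|\phi_X|\le k^2$, and $\phi_X=0$ for odd $z$.

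Let $w(z)=(-1)^{k-h}\binom kh$ if $z$ has a label $(t,h,0)$, and let $w(z)=0$ otherwise. Let $\psi(a,b,z)$ be the sum of the products of all pairs of distinct hubs, omitting the product $ab$. For a large absolute integer constant $C$, set
$$\mu=2^{-Cd},\qquad\theta=p\mu^2,\qquad\lambda=p\,k!\,\mu^{2k+5}.$$
Note that $2^{-O(d^2)}\le\lambda\le\mu^5$.

Under $Q$, the hubs have the following density with respect to the uniform distribution:
$$\pi(a,b,z)=1+\mathbf 1_{\rm odd}(z)\big(\mu\,\psi(a,b,z)+2k\theta^2ab\big)+\mu^5w(z)\,ab.$$
Given the hubs, the features are independent, and $X$ has mean $\mu^2\phi_X$.

We write $O^*(u)$ for a quantity of absolute value at most $2^{C_0d}u$, where $C_0$ is an absolute constant independent of $C\ge1$. The quantities $\phi_X,\psi,w,D,1/p$, and the number of subsets of $d+2$ variables, are all $O^*(1)$. We choose $C$ last, large enough for the estimates below.

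Since $\mathbf 1_{\rm odd}=(1-z_1\cdots z_r)/2$ and $r\ge8$,
$$\mathbb U[\mathbf 1_{\rm odd}\,g]=\tfrac12\mathbb U[g]\quad\text{for every polynomial $g$ of degree at most 4.}\tag{5}$$
Hence $\mathbb U\pi=1$. Also $\pi=1+O^*(\mu)$ and $\mu^2\phi_X=O^*(\mu^2)$, so $Q$ is a strictly positive distribution.

The construction is designed to make the next identity exact.

**Lemma 3.** *Let $J=(C_1,\dots,C_k)$ be a transversal, and write $\sigma=c_1+\dots+c_k$. The marginal of $Q$ on $A,B,C_1,\dots,C_k$ is*
$$2^{-k-2}\Big((1+\theta a\sigma)(1+\theta b\sigma)+\lambda\Gamma(J)\,ab\,c_1\cdots c_k\Big).\tag{6}$$

*Proof.* We compute all moments. For $\chi\in\{1,A,B,AB\}$ and $I\subseteq\{1,\dots,k\}$,
$$\mathbb E_Q\Big[\chi\prod_{i\in I}C_i\Big]=\mu^{2|I|}\,\mathbb U\Big[\chi\,\pi\prod_{i\in I}\phi_{C_i}\Big].$$
For $I=\emptyset$, (4) and (5) give $\mathbb EA=\mathbb EB=0$ and $\mathbb E[AB]=k\theta^2$.

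For $I\neq\emptyset$, only labelled pairs contribute. Under $\mathbb U$, conditional on any such pair, $a$, $b$ and $z_1$ are independent uniform signs.

- On label $(i)$ we have $\pi=1$, and only $I=\{i\}$ contributes. The contribution is $\theta$ for $\chi=A$ or $\chi=B$, and zero otherwise.
- On label $(i,j)$ we have $\pi=1$, and we need $I\subseteq\{i,j\}$. Singletons contribute zero because of the factor $z_1$. For $I=\{i,j\}$ the product is $p\,ab$, which contributes $p^2\mu^4=\theta^2$ for $\chi=AB$, and zero otherwise. Label $(j,i)$ contributes the same amount.
- On label $(t,h,l)$ we have $\pi=1+\mu^5w\,ab$. By (3), the product is $h^{|I|}e_{\min I}(l)\prod_{i\in I}v_i(t)$. For $\chi=A$ or $\chi=B$, the average over $a,b$ vanishes. For $\chi=1$, the sum over $l$ vanishes. For $\chi=AB$, only $l=0$ remains, and by (4) the total is $\lambda\Gamma(J)$ if $|I|=k$ and zero otherwise.

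Since $\sigma^2=k+2\sum_{i<j}c_ic_j$, these are the moments of (6). ∎

In particular, the features of a transversal are independent uniform signs, and
$$\mathrm{Cov}_Q(A,B\mid C_1=c_1,\dots,C_k=c_k)=\lambda\Gamma(J)\,c_1\cdots c_k.\tag{7}$$

**The graphs.** In $G_1$, the hubs form a complete DAG in the order $A,B,Z_1,\dots,Z_r$, and every feature has all the hubs as parents.

For a transversal $J$, we obtain $G_J$ from $G_1$ by deleting the edge $AB$ and reversing every edge at a feature of $J$. These $k$ features become sources. The in-degree of $G_J$ is $k+r+1$, so both graphs lie in $\mathcal G^d$. Their skeletons differ only in $AB$.

Finally, when $|\Gamma(J)|\le1$, define
$$Q_J:=Q-2^{-n}\cdot2\lambda\Gamma(J)\,\mathbf 1_{\rm odd}(z)\,ab\,c_1\cdots c_k.\tag{8}$$
The correction has total mass zero, and $Q=2^{-n}\pi\ge2^{-n-1}$ for odd $z$. Hence $Q_J$ is a strictly positive distribution. If $\Gamma(J)=0$, then $Q_J=Q$.

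**Lemma 4.** *Let $|S|\le d$. Under $Q$, and under each $Q_J$, we have $[1]=1+O^*(\mu)$ for all $s$. Moreover, every edge of $G_1$ other than $AB$, with endpoints outside $S$, has conditional covariance at least $\lambda$ in absolute value for some $s$.*

*Proof.* We begin with $Q$. The hubs together with any $d+2$ features have density $1+O^*(\mu)$. Thus $[1]=1+O^*(\mu)$, and $[Y]=O^*(\mu)$ for every hub $Y\notin S$. For a feature $X\notin S$ we have $[X]=O^*(\mu^2)$, since its mean given all the other variables is $\mu^2\phi_X$.

Let $Y,Y'$ be hubs with $\{Y,Y'\}\ne\{A,B\}$. By (5), $\mathbb E[YY']=\mu/2$, so some $s$ has $[YY']\ge\mu/2$. Since $[Y][Y']=O^*(\mu^2)$, this $s$ gives $\Delta\ge\mu/4$.

Now let $X$ be a feature of type $i$ and $Y$ a hub. We claim that $|\mathbb E[XY]|=\theta$. For $Y=A$ or $Y=B$, this follows from Lemma 3. For $Y=Z_u$, label $(i)$ contributes $\theta z_1z_u=\pm\theta$. The labels $(i,j)$ and $(j,i)$ contribute zero on averaging over $a,b$. The labels $(t,h,l)$ contribute zero on averaging over $z$ and $-z$. So some $s$ has $|[XY]|\ge\theta$. Since $[X][Y]=O^*(\mu^3)$, this $s$ gives $|\Delta|\ge\theta/2$.

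Passing from $Q$ to $Q_J$ changes each bracket by at most $2\lambda\le2\mu^5$. The lemma now follows from (1). ∎

### Independent network

**Proposition 2.** *If $|\Gamma(J)|\le1$, then $(G_J,Q_J)$ is $(d,\lambda^2/2,2^{d+1})$-admissible.*

*Proof.* By Lemma 4 and (1), it suffices to show that $G_J$ is an I-map. The correction in (8) is supported on odd $z$, where every $\phi_X$ vanishes. Therefore
$$Q_J=Q_J(a,b,z,c)\prod_{X\notin J}\tfrac12\big(1+\mu^2x_X\phi_X(a,b,z)\big),$$
where the product runs over the features outside $J$. The marginal of the correction cancels the last term of (6), so
$$Q_J(a,b,c)=2^{-k}\cdot\tfrac12(1+\theta a\sigma)\cdot\tfrac12(1+\theta b\sigma).$$
Expanding $Q_J(z\mid a,b,c)$ by the chain rule completes the factorization according to $G_J$. ∎

### Dependent network

**Proposition 3.** *Let $0<\Gamma_0\le1$, and suppose that $|\Gamma(J)|\ge\Gamma_0$ for every transversal. Then $(G_1,Q)$ is $(d,(\lambda\Gamma_0)^2/2,2^{d+1})$-admissible.*

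*Proof.* The graph $G_1$ is an I-map by construction. By Lemma 4 and (1), it suffices to find, for each $S$ of size at most $d$ that avoids $A$ and $B$, an $s$ with $|\mathrm{Cov}(A,B\mid s)|\ge\lambda\Gamma_0$. There are three cases.

*Case 1: $S$ contains a hub.* Let $z_S$ denote the values assigned to the hubs in $S$. For a function $W$ of $A$ and $B$,
$$[W]=\mathbb U\Big[W\pi\prod_{\text{features }X\in S}(1+\mu^2s_X\phi_X)\ \Big|\ z_S\Big].$$
Take $W=AB$ and expand the product. The constant term is $O^*(\mu^4)$ by the formula for $\pi$. Each $\phi_X$ is affine in $(a,b)$ for fixed $z$, and is supported where $\pi=1+O^*(\mu^5)$. So the linear terms are $O^*(\mu^7)$. The remaining terms are $O^*(\mu^4)$. Hence $[AB]=O^*(\mu^4)$.

On the other hand, both $[A]$ and $[B]$ equal $\mu\rho(z_S)+O^*(\mu^2)$, where
$$\rho(z_S)=\mathbb U\big[\mathbf 1_{\rm odd}\cdot(z_1+\dots+z_r)\mid z_S\big].$$
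For $Z_u\in S$, (5) gives $\mathbb U[z_u\rho]=1/2$. So some $z_S$ has $|\rho|\ge1/2$, and there $|\Delta|\ge\mu^2/8$.

*Case 2: $S$ consists of features and is not a transversal.* This case includes $S=\emptyset$. By Lemma 3,
$$\mathbb E[AX]=\mathbb E[BX]=\theta,\qquad \mathbb E[ABX]=0,$$
and $\mathbb E[ABXX']=2\theta^2$ for features of different types.

For two features of the same type $i$, label $(i)$ contributes $p\mu^4\,\mathbb U[ab(z_1+a+b)^2]=2^r\theta^2$ to $\mathbb E[ABXX']$. The labels $(i,j)$ and $(j,i)$ contribute zero, and the remaining labels contribute $O^*(\mu^9)$.

Any moment involving at least two features is $O^*(\mu^4)$, and any moment involving at least three is $O^*(\mu^6)$. Expanding the brackets therefore gives
$$[A][B]=\theta^2\Big(\sum_{X\in S}s_X\Big)^2+O^*(\mu^6),$$
$$[AB]=\theta^2\Big(k+2\sum_{\rm different}s_Xs_{X'}+2^r\sum_{\rm same}s_Xs_{X'}\Big)+O^*(\mu^6).$$
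The last two sums run over unordered pairs in $S$ of different types and of the same type, respectively. It follows that
$$\Delta=\theta^2\Big(k-|S|+(2^r-2)\sum_{\rm same}s_Xs_{X'}\Big)+O^*(\mu^5).$$
The expression in parentheses is an integer-valued multilinear polynomial in $s$. It vanishes identically only if $|S|=k$ and no type is repeated, that is, only if $S$ is a transversal. So some $s$ gives $|\Delta|\ge\theta^2/2$.

In Cases 1 and 2, the covariance thus exceeds $\mu^5\ge\lambda$ in absolute value.

*Case 3: $S$ is a transversal.* The required bound is (7). ∎

## 2.4 Proof in the Case of Worst-Case Inputs

Set $\epsilon=(\lambda\Gamma_0)^2/4$ and $m=2^{d+2}$. By Lemma 1 and Propositions 2 and 3, a learner run on $Q$ behaves as follows with probability at least $2/3$:

- If some transversal has $\Gamma(J)=0$, it omits the edge $AB$, because $Q=Q_J$.
- If every transversal has $|\Gamma(J)|\ge\Gamma_0$, it keeps the edge $AB$.

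We sample from $Q$ by drawing first the hubs and then the features, which requires no knowledge of $J$. In both reductions below, all probabilities are dyadic rationals, and one sample costs time $n\,\mathrm{poly}(\nu)$. The encodings of satisfiability follow Pătraşcu and Williams [17].

*Completion of Proof of Theorem 1.* (a) Take a $K$-SAT formula with $\nu$ variables and $D=O(\nu^K)$ clauses. Split the variables into $k=\lceil(\log_2\nu)^2\rceil$ blocks, each of size at most $\lceil\nu/k\rceil$.

For each assignment to block $i$, put a vector $v$ in list $i$. Set $v(t)=0$ if this partial assignment satisfies clause $t$, and $v(t)=1$ otherwise. A transversal is then a full assignment, and $\Gamma(J)$ counts the clauses that it violates. So, with $\Gamma_0=1$, the learner decides satisfiability.

Take $d=k+r+1$. By (2), $r=O(\log\nu)$. Thus
$$d=(1+o(1))k,\qquad\log_2n=(1+o(1))\frac\nu k,\qquad\ln(m/\epsilon)=O(\log^4\nu).$$
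A learner with the stated running time would decide the formula in time $2^{(1-\alpha+o(1))\nu}$, including the cost of sampling. Since $K$ is arbitrary, this contradicts SETH.

(b) Let $k=\lfloor d/2\rfloor$ and $D=k^3$. By (2), $k+r+1\le d$ for large $d$. Take a 1-in-3-SAT instance with at most $\nu$ variables and at most $\nu$ clauses. Split the variables into $k$ blocks and the clauses into $k$ groups, all of size at most $\lceil\nu/k\rceil$. Put $L=4^{\lceil\nu/k\rceil}$.

Consider an assignment to block $i$. Let $y_{i,g}$ be the base-4 integer whose digits count the literals that it makes true in the clauses of group $g$. If $i=1$, subtract the integer that has digit $1$ for every clause of the group. Then $|y_{i,g}|\le L$. No carries occur when the counts are added, so a full assignment is a solution exactly when $\sum_iy_{i,g}=0$ for all $g$.

Index the $D$ coordinates by triples $(g,j,j')$. Give this partial assignment the vector
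$$v(g,j,j')=(y_{i,g}/L)^{\mathbf 1\{i=j\}+\mathbf 1\{i=j'\}},$$
with $0^0=1$. Then
$$\Gamma(J)=L^{-2}\sum_g\Big(\sum_iy_{i,g}\Big)^2,$$
and we may take $\Gamma_0=L^{-2}$. It follows that $n/\epsilon=O_d(2^{9\nu/k})$.

Since $d\le3k$, a learner with time $O((n/\epsilon)^{\alpha d})$ decides the instance in time $2^{(27\alpha+1/k)\nu}\,\mathrm{poly}(\nu)$. This contradicts ETH when $\alpha=\delta_1/54$ and $k>2/\delta_1$. ∎

## 2.5 Proof in the Case of Fixed Edge Strength

*Completion of Proof of Theorem 2.* Take $D=1$, and let every vector equal $(1)$, so that $\Gamma(J)=1$ for all $J$. By (2), the stated $k$ satisfies $k+r+1\le d$. Set $\epsilon=\lambda^2/4$. By Lemma 1 and Propositions 2 and 3, a learner keeps $AB$ on $Q$ and omits it on every $Q_J$, each with probability at least $2/3$.

(a) Divide the $n-r-2$ features as evenly as possible among the $k$ lists. The number $M$ of transversals is then at least $(n/(3d))^k$.

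Say that a query $g$ *detects* $J$ if $|\mathbb E_Qg-\mathbb E_{Q_J}g|>\xi/2$. By (8), this difference is $2\lambda$ times the Fourier coefficient of $g\mathbf 1_{\rm odd}$ at $\{A,B\}\cup J$. By Parseval's identity, one query detects at most $16\lambda^2/\xi^2\le\xi^{-2}$ transversals.

Run the learner with the exact answers $\mathbb E_Qg$. For each $J$, compare this with a second run that uses the same coins, in which any query that detects $J$ is answered by $\mathbb E_{Q_J}g$ instead. The answers in the second run are accurate to $\xi/2$ for $Q_J$. So the two outputs differ with probability at least $1/3$.

They can differ only if a query in the first run detects $J$. If the learner makes at most $q$ queries, summing over $J$ gives $M/3\le q\xi^{-2}$.

(b) Pad the examples with uniform bits to length $n-r-2$. Assign each coordinate a uniformly random type, discarding the assignment if a list is empty. From one example $(x,y)$, produce one sample as follows.

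1. Draw the hubs from the density $\pi-4\lambda y\,\mathbf 1_{\rm odd}(z)\,ab$.
2. If $z$ is odd, use $x$ as the features.
3. If $z$ is even, draw the features as under $Q$.

If $y$ is an independent sign, the sample has law $Q$. If $\mathbb E[y\mid x]=\frac12\prod_{j\in J}x_j$ and $J$ is a transversal, the sample has law $Q_J$.

The set $J$ is a transversal with probability $k!/k^k\ge e^{-k}$. Try $O(e^k)$ type assignments, and for each take the majority of $O(k)$ runs of the learner. Report a parity if some majority omits $AB$. With suitable constants, the error probability is at most $1/3$ in both cases. ∎

## 2.6 Refinement to Strongly Faithful Networks

Under $Q_J$, two features of $J$ are independent given all the hubs, although the hubs are their common children. The hypotheses of [4] allow distributions arbitrarily close to this one. To exclude such cancellations we use a second construction.

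Let $f$ be a sign-valued function on a cube that is **even**, meaning $f(-x)=f(x)$. Suppose that its set $R$ of relevant coordinates has at most $k+1$ elements. For each coordinate $l$, introduce a **block** of two variables $U_l,V_l$, and write $x_l=u_lv_l$. For small parameters $\vartheta_{+1},\vartheta_{-1}$, define
$$P_f(u,v)=\prod_l\tfrac14\big(1+\vartheta_{f(x)}(u_l+v_l)\big).$$
One example $(x,f(x))$ yields one sample from $P_f$. We draw the $u_l$ independently with means $\vartheta_{f(x)}(1+x_l)$, and set $v_l=u_lx_l$.

In the graph $G_f$, the variables of the blocks in $R$ form a complete DAG and are parents of all other variables. Each remaining block also has the edge $U_l\to V_l$. For $l\notin R$, the $l$th factor of $P_f$ is the conditional law of that block given the blocks in $R$. Hence $G_f$ is an I-map, and its in-degree is at most $2|R|+1\le d$.

**Lemma 5.** *If $X$ and $Y$ are not d-separated by $S$ in $G_f$, then for some $s$ the quantity $\Delta$ is a nonzero polynomial in $(\vartheta_{+1},\vartheta_{-1})$.*

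*Proof.* Suppose instead that $X\perp\!\!\!\perp Y\mid S$ for all small parameters. When $\vartheta_{+1}=\vartheta_{-1}=t$, the blocks are independent and $\mathrm{Cov}(U_l,V_l)=-t^2$. So $X$ and $Y$ lie in different blocks. The law is symmetric within each block, so we may assume that $X=U_i$ and $Y=U_j$.

Now take $\vartheta_{\pm1}=\pm t$, and put $\gamma_l(x)=f(x)(1+x_l)$. Given $x$, the blocks are independent and $U_l$ has mean $t\gamma_l$. Therefore
$$\mathbb E[XY]=t^2\,\mathbb U[\gamma_i\gamma_j]=t^2.\tag{9}$$

Let $F$ be the set of blocks contained in $S$, and let a bar denote $\mathbb U[\,\cdot\mid x_F]$. If block $l$ meets $S$, let $w_l$ be one of its members in $S$. Otherwise, let $w_l=u_l$. Under $\mathbb U$, all the $w_l$ and $x_l$ are independent. Observing $S$ amounts to observing $x_F$ and the $w_l$ of the blocks that meet $S$.

The density of $P_f$ is $1+t\sum_lw_l\gamma_l+O(t^2)$. We have $X=w_i$ if $V_i\notin S$, and $X=w_ix_i$ if $V_i\in S$. Using $x_i\gamma_i=\gamma_i$, we obtain
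$$\mathbb E[X\mid S]=t\Big(\bar\gamma_i+\mathbf 1\{V_i\in S\}\sum_{l\ne i,\ l\text{ meets }S}w_iw_l\,\overline{x_i\gamma_l}\Big)+O(t^2),$$
and similarly for $Y$. Conditional independence and the orthogonality of monomials in $w$ give
$$\mathbb E[XY]=t^2\Big(\mathbb U[\bar\gamma_i\bar\gamma_j]+\mathbf 1\{V_i,V_j\in S\}\,\mathbb U\big[\,\overline{x_i\gamma_j}\cdot\overline{x_j\gamma_i}\,\big]\Big)+O(t^3).\tag{10}$$

The second term in parentheses vanishes. Indeed, conditional independence gives $\mathbb E[XY\mid S]=O(t^2)$. If $V_j\in S$, it follows that $\mathbb E[XYV_j\mid x_F]=O(t^2)$. But $YV_j=x_j$, so this expectation is exactly $t\,\overline{x_j\gamma_i}$. Hence $\overline{x_j\gamma_i}=0$.

Comparing (9) with (10) gives $\mathbb U[\bar\gamma_i\bar\gamma_j]=1$. Now $\bar\gamma_i=\mathbb U[f\mid x_F,\,x_i=1]$ lies in $[-1,1]$, as does $\bar\gamma_j$. So, for each $x_F$, the function $f$ is constant on $\{x_i=1\}\cup\{x_j=1\}$. By evenness, it is also constant on $\{x_i=-1\}\cup\{x_j=-1\}$ for each $x_F$.

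These two sets overlap and cover the cube, so $f$ depends only on $x_F$. Thus $S$ contains every block in $R$, and $i,j\notin R$. A path from $X$ to $Y$ must leave block $i$ along an edge whose tail lies in a block of $R$. That tail is a non-collider in $S$. So $S$ d-separates $X$ and $Y$, a contradiction. ∎

*Completion of Proof of Theorem 3.* For $|S|\le d$, the polynomial $\Delta$ is determined by the blocks in $R$, the restriction of $f$ to $R$, and at most $d+2$ further blocks. Hence only finitely many polynomials occur as $f$ and $n$ vary.

Choose dyadic parameters at which none of the nonzero ones vanishes, small enough that always $\frac12\le[1]\le2$. By Lemma 5 and (1), there is an $\epsilon=\epsilon(k)>0$ such that every $(G_f,P_f)$ is $(d,2\epsilon,2^{d+1})$-admissible and strongly faithful. Lemma 1 therefore applies.

(a) Let $f_0$ be a $k$-junta on $n'$ bits. Set $f(x_0,x)=f_0(x_0x_1,\dots,x_0x_{n'})$. This function is even, and apart from $x_0$ it has the same relevant coordinates as $f_0$. An example $(x,y)$ for $f_0$ and a uniform sign $x_0$ give the example $((x_0,x_0x),y)$ for $f$. Thus we can sample from $P_f$.

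At least two blocks are irrelevant, so the relevant blocks are exactly those whose variables are adjacent to all others. They can be read from $\mathrm{Skel}(G_f)$.

(b) Let $f_0$ be the parity of a $k$-set $J$. Averaging a query over the randomness of the reduction gives a function $g_0(x)+y\,g_1(x)$ of one example, with $|g_1|\le1$. Its expectation is $\mathbb Ug_0+\hat g_1(J)$.

By Parseval's identity, the answer $\mathbb Ug_0$ is accurate to $\xi/2$ for all but $4/\xi^2$ sets $J$. Give this answer whenever it is that accurate, and the exact answer otherwise. For fixed coins, a learner making $q$ queries then has the same output for all but $4q/\xi^2$ sets. This output is correct for at most one of them. Thus $4q/\xi^2+1\ge\frac23\binom{n'}k$, and the bound follows because $\binom{n'}k\ge3$. ∎

## 2.7 Proofs of Technical Lemmas

*Proof of Lemma 1.* Meek [15] proved that, for a fixed DAG $G$ on finite-valued variables, the conditional probability tables for which $G$ is not a perfect map form a set of Lebesgue measure zero. Hence $P$ is a limit of distributions $P'$ for which $G$ is a perfect map.

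By continuity, $(G,P')\in\mathcal N(n,d,\epsilon,m)$ when $P'$ is close enough to $P$, and strong faithfulness is preserved in the same way. A learner reads a bounded number of samples, so its probability of outputting $\mathrm{Skel}(G)$ is continuous in the distribution.

For an SQ learner, take $\|P'-P\|_1\le\xi/2$. Answers accurate to $\xi/2$ for $P$ are then valid for $P'$. ∎

For the remaining proofs, put $\iota=\epsilon/m$. Admissibility gives the conditional mutual information bound $I(X;Y\mid S)\ge\iota$ for every edge $XY$ and every $S$ of size at most $d$.

*Proof of Lemma 2.* Fix a topological order of $G'$, and let $\mathrm{pred}(Y)$ be the set of predecessors of $Y$. Then
$$H(P\|p_{G',P})=\sum_YI\big(Y;\mathrm{pred}(Y)\mid\mathrm{Pa}_{G'}(Y)\big).$$
Suppose that $G'$ omits a true edge $XY$, with $X$ preceding $Y$. The term for $Y$ is then at least $I(X;Y\mid\mathrm{Pa}_{G'}(Y))\ge\iota$, a contradiction. ∎

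*Proof of Proposition 1.* For $u,u'\in[0,1]$ with $|u-u'|\le\frac12$, we have $|u\ln u-u'\ln u'|\le\sqrt{|u-u'|}$. So if all marginal probabilities on at most $d+2$ variables are estimated to within $(\iota/2^{d+6})^2$, every $I(X;Y\mid S)$ with $|S|\le d$ is estimated to within $\iota/4$.

Since $m\ge2^d$, Hoeffding's inequality and the union bound show that $\mathrm{poly}(m/\epsilon)\log n$ samples achieve this with probability $9/10$. Say that $S$ *passes* for $X,Y$ if the estimate is at most $\iota/2$.

(a) Keep exactly the pairs for which no $S$ passes. No set passes for an edge. For a nonadjacent pair, the parent set of the later variable passes.

(b) Process the variables in the given order. For $Y$, let $T_Y$ consist of the predecessors $X$ for which the already known set $\mathrm{Pa}(X)$ does not pass. Then $\mathrm{Pa}(Y)\subseteq T_Y$.

The local Markov property gives $I(X;Y\mid\mathrm{Pa}(X))\le I(X;Y\mid\mathrm{pred}(X))$. By the chain rule, the right sides sum to at most $\ln2$ over the predecessors of $Y$. Hence $|T_Y|\le4/\iota$.

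A member $X$ of $T_Y$ is a parent of $Y$ exactly when no subset of $T_Y\setminus\{X\}$ of size at most $d$ passes. In total we make at most $n^2+n(4/\iota)^{d+1}$ tests. ∎

# 3. Discussion

## 3.1 Relation to previous literature

Chickering, Heckerman and Meek [7] proved that large-sample structure learning is NP-hard, and Bhattacharyya et al. [1] extended this to a promise problem. Their distributions are marginals of networks with hidden variables. Under the hypotheses of [4], skeleton recovery is polynomial for each fixed $d$, so the question here is the exponent.

The closest lower bounds concern independence oracles. Korhonen, Fomin and Parviainen [14] show that, with conditioning sets of bounded size, certain chordal graphs require a number of tests whose exponent is their treewidth up to an additive constant. Franquesa Monés, Zhang and Uhler [8] allow arbitrary conditioning sets. They prove a lower bound of $2^{\Omega(s)}$ tests and an upper bound of $n^{O(s)}$, where $s$ is the size of the largest undirected clique in the essential graph.

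These bounds do not constrain algorithms that use the magnitudes of dependences, as scores and greedy methods do. Magnitudes can help a great deal: Bresler [5] uses them to learn bounded-degree Ising models in nearly quadratic time. The entropy argument in Proposition 1(b) is modelled on his.

Bresler, Gamarnik and Shah [6] and Klivans and Meka [13] derive hardness for graphical models from noisy parities, whose edges are not strong. In Theorem 2 the parity has a different role. It cancels the last remaining dependence between $A$ and $B$, and so removes an edge from a network all of whose edges are strong.

Several ingredients are borrowed. The splitting of satisfiability instances into lists is from [17], and the Parseval argument for statistical queries goes back to [2, 12]. The idea that causes can remain exactly independent given their common effects appears in the complementary priors of Hinton, Osindero and Teh [9].

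Our results concern the worst case and the whole computation from samples to graph. They are consistent with the experiments in [3], where optimization becomes faster with more data on the networks tested.

## 3.2 Directions for future research

Our hard networks have a few vertices of large out-degree, which [4] permits. The constructions say nothing about networks of bounded total degree.

Under strong faithfulness, the SQ exponent lies between about $d/2$ and $d+2$, and we do not know its value. For general algorithms with $d$ and $\epsilon$ both fixed, we have not determined the exact exponent either. Fast matrix multiplication speeds up noisy parity [20], and it may help here as well.

Finally, the edge strength in Theorem 2 is independent of $n$ but as small as $2^{-O(d^2)}$. It would be interesting to know whether the bound of Theorem 1(a) persists when $\epsilon\ge1/\mathrm{poly}(d)$.
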